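# On Exact Mining Rewards in Bitcoin When Delays Satisfy the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether Bitcoin miners want blocks to travel quickly depends on how delays change their rewards. Maeda et al. computed this dependence to first order, in a model that allows at most two blocks per round. We analyze the full longest-chain process. For the first-seen rule and delays of any size that satisfy the triangle inequality, we express every miner's reward share exactly, as an expectation over two independent random vectors. The formula gives a reversal symmetry, an explicit error bound for the first-order expression, and the second-order term. For delays of at most 1/150 of the block interval, we also remove the triangle inequality from the first-order theory. In this range, under each of three tie-breaking rules, a miner strictly gains when delays between other miners grow. With large delays this can fail. Finally, we consider a miner that slows its own traffic, under the first-seen rule and the triangle inequality. If the existing and added delays are each at most a small fraction $\varepsilon$ of the block interval, the worst-case hashrate threshold for profiting is $1/2-\varepsilon/4+O(\varepsilon^2)$.

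**Index Terms:** Bitcoin, block propagation, mining fairness, tie-breaking rules, first-passage percolation

## I. Introduction

Bitcoin [1] pays miners for the blocks that end up in its main chain. It does not pay them for transmitting blocks, although it depends on their doing so. Any incentive to transmit must therefore come from the effect of delays on mining rewards.

Maeda, Sakurai, Nakai, and Shudo [2] derived expressions for this effect under three tie-breaking rules. They concluded that relaying does not pay and that, under Bitcoin's first-seen rule, every miner below half of the hashrate wants to send and receive quickly. Their derivation has three restrictions. It replaces the blockchain by a round model, keeps only first-order terms in the delays, and assumes a triangle inequality for the first-seen rule. They leave the removal of that inequality as an open problem.

In this paper, we work with the longest-chain process itself, including forks of every size. Our starting point is that, under the first-seen rule and the triangle inequality, the chain held by a miner is a shortest path in a graph with independent exponential weights.

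*Contributions*

- We prove an exact reward formula for the first-seen rule, for any number of miners and all delays satisfying the triangle inequality (Theorem 1). We deduce an error bound for the expression of [2] and its second-order term (Theorems 2 and 3).
- For delays of at most 1/150 of the block interval, we remove the triangle inequality. This adds a term to the first-seen expression. For all three rules, we bound the error of each marginal effect explicitly (Theorem 4).
- We prove the no-relay conclusion in that range and show that it can fail for large delays (Theorem 5).
- For the first-seen rule and small delays satisfying the triangle inequality, we show that a miner below half of the hashrate can profit from slowing its own traffic. We find the sharp first-order correction to the threshold for small added delays, and a sufficient condition that excludes profitable delays of every length (Theorem 6).

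## II. Bitcoin

Every block names a parent, and its height is its distance from the genesis block. A miner always extends a highest block that it knows. Because delivery takes time, several blocks may have the same height. Only one of them stays in the main chain, and the others are *stale* and earn nothing.

A tie-breaking rule chooses among highest blocks. The *first-seen* rule (FS) takes the one received first. The *random* rule (RD) [3] chooses uniformly, and the *last-generated* rule (LG) takes the one mined last. As in [2], a miner keeps its own block whenever that block is among the highest.

## III. Related Work

The closest work is [2]. It builds on the round model of Sakurai and Shudo [4] and extends their first-order formula for uniform delays [5]. Lewenberg et al. [6] computed individual rewards for two miners. Alzayat et al. [7] solved a coordinated model, in which miners pause while waiting for a server, as a race between shifted exponential clocks. They studied individual rewards in the peer-to-peer model by simulation. Theorem 1 covers their peer-to-peer model and reduces it to such a race with random shifts.

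In other models, Mao and Venkatakrishnan [8] and Lu and Zhang [9] found that poorer connectivity or slower propagation can be profitable. Sompolinsky and Zohar [10] showed that delays lower the security threshold by slowing chain growth. Theorem 6 concerns a different threshold, that of profitable self-imposed delay.

Our proofs use several standard tools. Isolated blocks, or loners, come from security analyses such as [11]. The reset argument is a case of memory loss in random max-plus products [12] and of coupling from the past [13]. Splitting an optimal path into independent forward and backward parts is common in first-passage percolation. Lemma 2 uses Topkis's comparison argument for submodular functions [14].

## IV. Model

Let $V$ be a finite set of at least two miners, with hashrate shares $\alpha_i>0$ summing to one. We take the mean block interval as the unit of time. The miners generate blocks as independent Poisson processes of rates $\alpha_i$.

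A block mined by $j$ at time $t$ reaches $k$, together with its ancestors, at time $t+T_{jk}$. Here $T_{jj}=0$ and $0\le T_{jk}\le\varepsilon$. The delays need not be symmetric, and $\varepsilon>0$ is arbitrary unless we restrict it. A block first learned through a descendant is never highest, so only direct deliveries affect the choice of a parent.

A *loner* is a block with no other block mined within time $\varepsilon$ of it. It is higher than every earlier block, and by induction every later block descends from it. The main chain consists of the loners and their ancestors.

The blocks after one loner, up to and including the next, form an *episode*. Episodes are independent and identically distributed. Their mean length is $e^{2\varepsilon}$, since a fraction $e^{-2\varepsilon}$ of blocks are loners. Hence miner $i$'s fraction of the main chain converges almost surely to a constant $r_i$. Its mining profit rate is
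$$\mathrm{MPR}(i)=r_i/\alpha_i-1 .$$

For $z\in\mathbb R^V$, write $\bar z=\sum_k\alpha_kz_k$ and $\operatorname{Var}z=\sum_k\alpha_k(z_k-\bar z)^2$. Lipschitz bounds refer to the maximum norm. All constants, including those in $O(\cdot)$, are independent of $V$, the hashrates, and the delays.

## V. Exact and Approximate Expressions for Mining Fairness

We first recall the known expressions and then state our results. The proofs are in the appendix.

### A. Assumptions and Known Expressions

We keep the name used in [2] for the triangle inequality:
$$T_{jl}\le T_{jk}+T_{kl}\qquad\text{for all }j,k,l. \tag{Cond. B}$$
Put $f_{\rm in}(i)=\sum_j\alpha_jT_{ji}$, $f_{\rm out}(i)=\sum_j\alpha_jT_{ij}$, and $\bar f=\sum_{j,k}\alpha_j\alpha_kT_{jk}$. The first-order expressions of [2] for $\mathrm{MPR}(i)$ are
$$
\begin{aligned}
L_i^{\rm FS}&=2\bar f-f_{\rm in}(i)-f_{\rm out}(i),\\
L_i^{\rm RD}&=\bar f-\tfrac12\sum_j\alpha_j(1-\alpha_i+\alpha_j)(T_{ij}+T_{ji}),\\
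L_i^{\rm LG}&=\bar f-\sum_j\alpha_j\bigl((1-\alpha_i)T_{ij}+\alpha_jT_{ji}\bigr).
\end{aligned}
$$

### B. Exact Expression

Let $E_j$ be independent exponential variables of rates $\alpha_j$. Define two random maps on vectors modulo additive constants:
$$(Ax)_k=\min_j\,(x_j+E_j+T_{jk}),\qquad (A^*y)_k=\min_j\,(y_j+E_j+T_{kj}).$$
Iterating either map with fresh variables gives a Markov chain. Also define
$$\Phi_i(z)=\int_{z_i}^\infty\exp\Bigl(-\sum_k\alpha_k(t-z_k)_+\Bigr)\,dt ,$$
which is unchanged when a constant is added to $z$.

**Theorem 1.** *Assume FS and Cond. B, with delays of any size. Each of the two chains has a unique stationary law. If $X$ and $Y$ are independent and have the stationary laws of $A$ and $A^*$, then*
$$\mathrm{MPR}(i)=\mathbb E\,\Phi_i(X+Y)-1 .$$
*In particular, every reward share is unchanged by each of the following operations:*

1. *reversing all delays, $T_{jk}\mapsto T_{kj}$;*
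2. *replacing $T_{jk}$ by $T_{jk}+u_k-u_j$, for any $u\in\mathbb R^V$ that keeps the delays nonnegative.*

The proof also shows how to sample $X$ and $Y$ exactly, each with at most $e^{2\varepsilon}$ iterations on average. Rewards can thus be estimated without bias and without counting blocks.

**Theorem 2.** *Assume FS and Cond. B, with delays of any size. Let $\rho_k=\sum_j\alpha_j(T_{jk}+T_{kj})^2$. Then*
$$-\tfrac54\,\bar\rho\le\mathrm{MPR}(i)-L_i^{\rm FS}\le\tfrac32\,\rho_i .$$

The assumption in [2] that every delay is small can therefore be replaced by a condition on hashrate-weighted averages.

For the next term, define vectors $z^{jk}$ by $z^{jk}_l=T_{jl}+T_{lk}$. Put $v_{jk}=\operatorname{Var}z^{jk}$ and
$$
\begin{aligned}
q_i(z)&=\tfrac12(\bar z-z_i)^2-\tfrac12\sum_l\alpha_l(z_l-z_i)_+^2,\\
Q_i&=\tfrac12\sum_j\alpha_j(v_{ji}+v_{ij})+\sum_{j,k}\alpha_j\alpha_k\bigl(q_i(z^{jk})-v_{jk}\bigr).
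\end{aligned}
$$

**Theorem 3.** *Assume FS, Cond. B, and $\varepsilon\le2$. Then*
$$\mathrm{MPR}(i)=L_i^{\rm FS}+Q_i+O(\varepsilon^3).$$
*The remainder is $O(\varepsilon^2)$-Lipschitz on the set of matrices that satisfy Cond. B and have entries at most $\varepsilon$.*

### C. Expressions without the Triangle Inequality

For general delays, the first-seen expression must be replaced by
$$L_i^{\rm FS*}=\bar f-\sum_{j,k}\alpha_j\alpha_k\min\bigl\{(T_{ji}+T_{ik}-T_{jk})_+,\;T_{ij}+T_{ji}\bigr\}. \tag{1}$$
The identity $\min\{y_+,b\}=y+(-y)_+-(y-b)_+$, valid for $b\ge0$, gives
$$L_i^{\rm FS*}=L_i^{\rm FS}+\sum_{j,k}\alpha_j\alpha_k\bigl[(T_{ik}-T_{ij}-T_{jk})_+-(T_{jk}-T_{ji}-T_{ik})_+\bigr].$$
The added term measures the violations of Cond. B that involve miner $i$.

**Theorem 4.** *Let $\varepsilon\le1/150$, and do not assume Cond. B. Let $L_i$ be $L_i^{\rm FS*}$, $L_i^{\rm RD}$, or $L_i^{\rm LG}$, according to the rule. Increase one delay $T_{jk}$, $j\ne k$, by $\delta$, keeping it at most $\varepsilon$. Put $w=\alpha_j\alpha_k\delta$ if $i\notin\{j,k\}$, and $w=\alpha_j\alpha_k\delta/\alpha_i$ otherwise. The resulting changes satisfy*
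$$|\Delta\mathrm{MPR}(i)-\Delta L_i|\le147\,\varepsilon w .$$
*Consequently, $|\mathrm{MPR}(i)-L_i|\le147\,\varepsilon\,(\bar f+f_{\rm in}(i)+f_{\rm out}(i))$.*

The first bound is the one needed for incentives. Its error shrinks with the change being studied, however small the miners or the increment.

## VI. Incentives for Block Propagation

*Relay delay.* A relay delay of miner $i$ is a delay $T_{jk}$ with $j,k\ne i$. Following [2], we model a refusal to relay as an increase in these delays.

**Theorem 5.** *The following statements hold under each of the three rules.*

*(a) Suppose the relay delays of $i$ increase by amounts $\delta_{jk}\ge0$, not all zero, and all delays remain at most $\varepsilon\le1/150$. Then*
$$\Delta\mathrm{MPR}(i)\ge(1-147\varepsilon)\sum_{j,k\ne i}\alpha_j\alpha_k\delta_{jk}>0 .$$

*(b) Take four miners with shares $(0.002,\,0.3,\,0.3,\,0.398)$ and symmetric delays. Let $T_{12}=T_{13}=0$, and put miner 4 at delay $\Lambda$ from all others. Let $T_{23}=0$ if miner 1 relays, and $T_{23}=\Lambda$ if it does not. As $\Lambda\to\infty$, the share $r_1$ tends to $1/301$ with relaying and to $0$ without it.*

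With a ten-minute block interval, part (a) covers all delays up to four seconds.

Removing Cond. B also changes the size of the incentive. If relaying gives $T_{jk}=T_{ji}+T_{ik}$, any increase in $T_{jk}$ violates Cond. B. By (1), the first-order gain under FS is then $\alpha_j\alpha_k\delta_{jk}$, half of what $L_i^{\rm FS}$ predicts.

*Inbound delay.* The right derivative of (1) in $T_{ji}$ is
$$\alpha_j\Bigl(\alpha_i-\sum_{k\ne i:\;T_{jk}\le T_{ji}+T_{ik}}\alpha_k\Bigr).$$
Under Cond. B, this gives the threshold $1/2$ of [2]. Without it, the sum can be as small as $\alpha_j$. In that case, within the range of Theorem 4, any miner with $\alpha_i>\alpha_j+147\varepsilon$ gains by receiving $j$'s blocks slightly later.

## VII. Strategic Block Propagation

We next consider the strategies of [2] in which miner $i$ adds $d^{\rm out}\ge0$ to all its outbound delays and $d^{\rm in}\ge0$ to all its inbound delays. These strategies preserve Cond. B. Under FS and Cond. B, Theorem 1 shows that their effect depends only on $d=d^{\rm out}+d^{\rm in}$. Let $r_i(d)$ be the resulting share.

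**Theorem 6.** *There are absolute constants $C,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, under FS, in networks whose original delays satisfy Cond. B and are at most $\varepsilon$.*

*(a) If $r_i(0)\le\frac12-C\varepsilon^2$, or if $\alpha_i\le\frac12-\frac\varepsilon4-C\varepsilon^2$, then $r_i(d)<r_i(0)$ for all $d\in(0,\varepsilon]$.*

*(b) For every $\alpha_i\in[\frac12-\frac\varepsilon4+C\varepsilon^2,\frac12]$, there is such a network and a $d\in(0,\varepsilon]$ with $r_i(d)>r_i(0)$.*

*(c) If $\alpha_i\le\frac12-C\varepsilon$, then $r_i(d)<r_i(0)$ for all $d>0$.*

If every miner satisfies (c), prompt propagation is a Nash equilibrium even when miners may choose added delays of any length. Parts (a) and (b) show that, for small added delays, the reward share is a more accurate safety criterion than the hashrate share. It needs a margin of only $O(\varepsilon^2)$ below one half, whereas the hashrate share needs about $\varepsilon/4$.

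## VIII. Limitations

Theorem 1 gives an expectation rather than an elementary closed form, and it requires FS and Cond. B. The constant $1/150$ is not optimized. We prove the coefficient $1/4$ in Theorem 6 only for $d\le\varepsilon$. For unrestricted $d$, we locate the worst-case threshold only as $1/2-\Theta(\varepsilon)$. Delays are fixed throughout, blocks reveal their ancestors, and adaptive strategies such as selfish mining [3] are not considered.

## IX. Conclusion

Under the first-seen rule and the triangle inequality, mining rewards are the visiting frequencies of a random shortest path, and this gives an exact formula at every delay. For small delays, first-order expressions with explicit errors hold without the triangle inequality. These results confirm the no-relay conclusion of [2] for delays up to 1/150 of the block interval. They also show that it does not extend to all delays, and that the majority threshold needs a correction.

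## Appendix: Derivation of the Results

### A. Exact Expression (Theorem 1)

*Shortest paths.* Let $\tau_h(k)$ be the first time that $k$ knows a block of height $h$, with $\tau_0=0$. By Cond. B, every miner receives a parent directly before it receives the child.

By memorylessness, we may construct the process from independent exponential clocks $E_{h,j}$ of rates $\alpha_j$. Miner $j$ mines at height $h$ at time $y_j=\tau_{h-1}(j)+E_{h,j}$, unless it has already received a block of that height. In the latter case, $y_j>y_l+T_{lj}$ for some $l$ that does mine at height $h$. Cond. B then gives $y_j+T_{jk}>y_l+T_{lk}$ for every $k$. Unused clocks therefore never attain the minimum in
$$\tau_h(k)=\min_j\bigl(\tau_{h-1}(j)+E_{h,j}+T_{jk}\bigr),$$
and this recursion is exact. Its almost surely unique minimizer is the miner of the first block of height $h$ to reach $k$. Under FS, that is the block $k$ works on.

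Unrolling the recursion, the first chain of height $n$ held by $i$ has miners $\gamma_1,\dots,\gamma_n$, where $\gamma$ is the almost surely unique minimizer of
$$\sum_{h=1}^n\bigl(E_{h,\gamma_h}+T_{\gamma_h\gamma_{h+1}}\bigr),\qquad\gamma_{n+1}=i. \tag{2}$$
This chain agrees with the main chain outside one episode, which is among the first $n+1$. The longest of those episodes has length $o(n)$ almost surely. Thus the fraction of indices with $\gamma_h=i$ tends to $r_i$, almost surely and in mean.

*Resets.* By Cond. B, all images $x$ of $A$ and $y$ of $A^*$ satisfy
$$x_k-x_j\le T_{jk},\qquad y_k-y_j\le T_{kj}. \tag{3}$$
Call a step a *reset* if some $J$ has $E_J+2\varepsilon<E_j$ for all $j\ne J$. Its probability is $\sum_J\alpha_Je^{-2\varepsilon(1-\alpha_J)}\ge e^{-2\varepsilon}$.

At a reset, $A$ sends every vector whose coordinates differ by at most $\varepsilon$ to $(T_{Jk})_k$, modulo a constant. Likewise, $A^*$ sends it to $(T_{kJ})_k$. Running a chain forward from the most recent reset in an infinite past therefore produces its unique stationary law. From any such starting vector, the total variation distance to that law after $h$ steps is at most $(1-e^{-2\varepsilon})^h$.

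*The miner at height $h$.* The least cost in (2) subject to $\gamma_h=j$ is $\tau_{h-1}(j)+E_{h,j}+b_h(j)$, where
$$b_n(j)=T_{ji},\qquad b_h(j)=\min_l\bigl(b_{h+1}(l)+E_{h+1,l}+T_{jl}\bigr).$$
The vectors $\tau_{h-1}$, $E_h$, and $b_h$ depend on disjoint sets of clocks. The first is an iterate of $A$, and the last is an iterate of $A^*$. Averaging over $h$ and letting $n\to\infty$ gives
$$r_i=\Pr\bigl[i=\arg\min_j(X_j+Y_j+E_j)\bigr],$$
with $X,Y,E$ independent. Given $X+Y=z$, integrating over the value $t$ of $z_i+E_i$ shows that this probability is $\alpha_i\Phi_i(z)$.

Reversal exchanges the laws of $X$ and $Y$. The second operation preserves Cond. B and replaces $(X,Y)$ by $(X+u,Y-u)$. Neither changes the law of $X+Y$. ∎

### B. Error Bound (Theorem 2)

For fixed $z$, let $M=\min_k(z_k+E_k)$, and define
$$\eta(z)=1+\bar z-\mathbb EM,\qquad\varphi_i(z)=\Phi_i(z)-1-(\bar z-z_i).$$
We have $\Pr[M>t]=\exp(-\sum_k\alpha_k(t-z_k)_+)$. Hence $\Phi_i(z)=\mathbb E(M-z_i)_+$, and
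$$\varphi_i(z)=\mathbb E(z_i-M)_+-\eta(z).$$
Integrating $\Pr[M\le t]\le\sum_k\alpha_k(t-z_k)_+$ gives
$$-\eta(z)\le\varphi_i(z)\le\tfrac12\sum_k\alpha_k(z_i-z_k)_+^2-\eta(z). \tag{4}$$

We also have
$$0\le\eta(z)\le\tfrac12\operatorname{Var}z. \tag{5}$$
For the left inequality, use $M\le z_J+E_J$, where $J$ minimizes $E_j$. Here $J$ has law $\alpha$ and $\mathbb EE_J=1$. For the right inequality, assume $\bar z=0$. For $t\ge0$,
$$\Pr[M>t]=e^{-t}e^{-\sum_k\alpha_k(z_k-t)_+}\ge e^{-t}-\sum_k\alpha_k(z_k-t)_+ .$$
Thus $\mathbb EM_+\ge1-\frac12\sum_k\alpha_k(z_k)_+^2$. As in (4), $\mathbb E(-M)_+\le\frac12\sum_k\alpha_k(-z_k)_+^2$. This proves (5).

Normalize $X_i=Y_i=0$ and put $Z=X+Y$. Let $T_{\cdot k}$ and $T_{k\cdot}$ denote column $k$ and row $k$ of the delay matrix. By the definition of $\eta$,
$$\mathbb E(AX)_k=1+\mathbb E\bar X+f_{\rm in}(k)-\mathbb E\eta(X+T_{\cdot k}).$$
Stationarity gives $\mathbb E[X_k-X_i]=\mathbb E[(AX)_k-(AX)_i]$. Average over $k$ with weights $\alpha_k$, do the same for $Y$, and apply Theorem 1. We obtain
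$$\mathrm{MPR}(i)=L_i^{\rm FS}+\zeta_i-\bar\zeta+\mathbb E\varphi_i(Z), \tag{6}$$
where $\zeta_k=\mathbb E\eta(X+T_{\cdot k})+\mathbb E\eta(Y+T_{k\cdot})$.

By (3), each of $X_j+T_{jk}-X_k$, $Y_j+T_{kj}-Y_k$, and $|Z_j-Z_k|$ lies in $[0,T_{jk}+T_{kj}]$. Therefore $0\le\zeta_k\le\rho_k$ and $\operatorname{Var}Z\le\bar\rho/2$. By (4) and (5), $-\bar\rho/4\le\varphi_i(Z)\le\rho_i/2$. Substitution in (6) completes the proof. ∎

### C. Second-Order Term (Theorem 3)

*Local expansions.* We first show that $\varphi_i-q_i$ and $\eta-\frac12\operatorname{Var}$ are $O(\varepsilon^2)$-Lipschitz on $\|z\|_\infty\le2\varepsilon$.

Put $y=\bar z-z_i$ and $G(t)=\sum_k\alpha_k(z_k-z_i-t)_+$. Then $\Phi_i=\int_0^\infty e^{y-t-G(t)}dt$, and $G$ vanishes beyond $4\varepsilon$. Hence
$$\varphi_i-q_i=\bigl(e^y-1-y-\tfrac12y^2\bigr)+\int_0^{4\varepsilon}\bigl[G-e^{y-t}(1-e^{-G})\bigr]dt .$$
Both $y$ and $G(t)$ are $O(\varepsilon)$ and 2-Lipschitz in $z$. The first term is therefore $O(\varepsilon^2)$-Lipschitz, and the integrand is $O(\varepsilon)$-Lipschitz. This proves the first claim.

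Next, $\partial\,\mathbb EM/\partial z_k$ is the probability that $k$ attains the minimum, namely $\alpha_k\Phi_k$. Thus $\partial_k(\eta-\frac12\operatorname{Var})=-\alpha_k\varphi_k$. This is $O(\alpha_k\varepsilon^2)$ by (4) and (5), which proves the second claim.

*Dependence on the delays.* Construct $X$ for all admissible matrices from the same clocks. Let $\nu\ge1$ count the steps back to, and including, the most recent reset. It does not depend on the matrix. Before normalization, each coordinate of $X$ is a minimum of sums containing $\nu$ delays. Thus $X$ is $2\nu$-Lipschitz in the matrix. Define $\nu'$ in the same way for $Y$.

Let $J$ and $K$ have the smallest clocks in the last steps for $X$ and $Y$. They are independent, with law $\alpha$. If $\nu=\nu'=1$, then $X=T_{J\cdot}$ and $Y=T_{\cdot K}$ modulo constants. Moreover,
$$\mathbb E[\nu+\nu';\ \nu+\nu'>2]\le3\,\mathbb E[\nu+\nu'-2]\le6(e^{2\varepsilon}-1)=O(\varepsilon). \tag{7}$$

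In (6), first replace $\varphi_i$ by $q_i$ and $\eta$ by $\frac12\operatorname{Var}$. The error is $O(\varepsilon^2)$-Lipschitz in the matrix, by the local expansions and $\mathbb E[\nu+\nu']=O(1)$. Then replace $(X,Y)$ by $(T_{J\cdot},T_{\cdot K})$. Since $q_i$ and $\operatorname{Var}$ are $O(\varepsilon)$-Lipschitz, (7) shows that this error is also $O(\varepsilon^2)$-Lipschitz.

These replacements turn $\zeta_k$ into $\frac12\sum_j\alpha_j(v_{jk}+v_{kj})$ and $\mathbb E\varphi_i(Z)$ into $\mathbb Eq_i(z^{JK})$. The right side of (6) becomes $L_i^{\rm FS}+Q_i$. The remainder vanishes at the zero matrix, so it is $O(\varepsilon^3)$. ∎

### D. General Delay Matrices (Theorem 4)

Consider an episode with $\ell$ blocks, numbered in order of mining. Let $H$ count its main-chain blocks, $N$ its stale blocks, and $N_i$ its stale blocks mined by $i$. The miners of the blocks are independent, with law $\alpha$, and are independent of the mining times. The renewal-reward theorem therefore gives
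$$\mathrm{MPR}(i)=\frac{\mathbb EU}{\mathbb EH},\qquad U=N-N_i/\alpha_i. \tag{8}$$

Mark the time gap after each block $\mathsf S$ if it is at most $\varepsilon$, and $\mathsf L$ otherwise. A gap is short with probability $p=1-e^{-\varepsilon}\le\varepsilon$. An episode's word is either $\mathsf L$ or
$$\mathsf S^{a_1}\mathsf L\cdots\mathsf S^{a_t}\mathsf L\,\mathsf L,\qquad a_1,\dots,a_t\ge1 .$$
There are $2^{s-1}$ words with $s\ge1$ short gaps. Each has probability at most $p^s$ and length $\ell=s+t+1\le2s+1$.

A *cluster* is a maximal run of blocks joined by short gaps. The first block of each of the $t+1$ clusters raises the maximum height, so $N\le s$. In particular, $U=0$ when $s=0$.

Couple the two matrices by using the same mining times, miners, and tie-breaking randomness. Primes refer to the increased delay.

*One short gap.* Here two blocks may fork, and the third block decides between them. Let $u(x)$ be the mean of $U$ given that the short gap equals $x$. Then
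$$\mathbb E[U;\,s=1]=\int_0^\varepsilon e^{-2\varepsilon-x}u(x)\,dx .$$
We claim that $\int_0^\varepsilon u=L_i$. The term $N$ contributes $\bar f$. For the term $N_i$, let another miner $l$ mine at signed time $x$ after $i$. The two blocks fork exactly when $-T_{li}<x<T_{il}$.

- Under FS, a third block by $m$ defeats $i$ exactly when $x<T_{im}-T_{lm}$.
- Under RD, $i$ loses with probability $(1-\alpha_i+\alpha_l)/2$.
- Under LG, $i$ loses with probability $1-\alpha_i$ if $x>0$, and $\alpha_l$ if $x<0$.

Integrating over $x$ gives (1), $L_i^{\rm RD}$, and $L_i^{\rm LG}$, respectively.

Next, $\int_0^\varepsilon|u'-u|\le2w$, because the increase has only two possible effects.

First, it can create a fork. The first two miners must be $j,k$, and the gap must lie in an interval of length $\delta$. Then $|U'-U|$ is at most $1$ if $i\notin\{j,k\}$, and at most $1/\alpha_i$ otherwise. This contributes at most $w$.

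Second, under FS it can reverse $k$'s choice between blocks of $j$ and some $l$. Their signed time difference must lie in an interval of length $\delta$. Then $N$ is unchanged, and $N_i$ changes by at most one, and only if $i\in\{j,l\}$. This contributes at most $\alpha_j\alpha_k\delta/\alpha_i$ if $i=j$, and $\alpha_j\alpha_k\delta$ otherwise. Both bounds are at most $w$.

*At least two short gaps.* If the block trees differ, consider the first block $b$ whose parent differs. Its miner is $k$. Either the set of blocks delivered to $k$ has changed, or the order of two deliveries has changed. Hence there is a block $a<b$, mined by $j$, for which one of the following *witness events* occurs. Here $t_a$ denotes the mining time of $a$.

1. The blocks $a,b$ share a cluster, and $t_b-t_a\in[T_{jk},T_{jk}+\delta]$.
2. Another block $a'<b$, mined by some $l$, shares a cluster with $a$, and $t_{a'}+T_{lk}-t_a\in[T_{jk},T_{jk}+\delta]$.

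Fix the word and the positions in a witness event. The required miners of $a$ and $b$ occur with probability $\alpha_j\alpha_k$. Given all miners, the timing condition has probability at most $\delta/p$, since the short gaps are independent with densities at most $1/p$.

Also $|U'-U|\le s+n_i/\alpha_i$, where $n_i$ counts all blocks of $i$ in the episode. Given the miners of $a$ and $b$, the mean of $n_i$ is $(\ell-2)\alpha_i+\mathbf 1_{\{i\in\{j,k\}\}}$. Each witness event therefore contributes at most $(s+\ell-1)w/p$ to the conditional mean of $|U'-U|$. The same bound holds for $|N'-N|$.

A pair of positions $x<y$ in one cluster gives $1+2(\ell-y)$ witness events. The words $\mathsf{SSLL}$ and $\mathsf{SLSLL}$ thus have 11 and 10. In general there are at most $\frac12s(s+1)\cdot4s$, and $s+\ell-1\le3s$. Since $p\le1/150$,
$$\mathbb E[|U'-U|;\,s\ge2]\le pw\Bigl(11\cdot5+10\cdot6+12\sum_{s\ge3}\frac{s^3(s+1)}{75^{\,s-2}}\Bigr)\le133\,\varepsilon w .$$

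*The quotient.* By (8),
$$\Delta\mathrm{MPR}(i)=\frac{\mathbb E[U'-U]}{\mathbb EH'}+\mathbb EU\cdot\frac{\mathbb E[N'-N]}{\mathbb EH\,\mathbb EH'} .$$
Both $\mathbb EH$ and $\mathbb EH'$ lie in $[1,e^{2\varepsilon}]$, so $e^{-2\varepsilon-x}/\mathbb EH'\in[1-5\varepsilon,1]$ for $0\le x\le\varepsilon$. The first term therefore differs from $\Delta L_i$ by at most $(10+133)\varepsilon w$.

In the second term, $|\mathbb EU|\le\mathbb E[\ell-1]\le2.02\,\varepsilon$, because the last block is never stale. Also $|\mathbb E[N'-N]|\le(1+133\varepsilon)w\le1.9w$. This term is at most $4\varepsilon w$ in absolute value, giving the total $147\varepsilon w$.

Raising the entries one at a time from the zero matrix proves the last assertion. ∎

### E. Relay Delays (Theorem 5)

*Part (a).* Each of $L_i^{\rm FS*}$, $L_i^{\rm RD}$, and $L_i^{\rm LG}$ increases in a relay delay $T_{jk}$ at rate at least $\alpha_j\alpha_k$. Apply Theorem 4 to one entry at a time.

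*Part (b).* Call $\{1,2,3\}$ the strong group when miner 1 relays, and $\{4\}$ the strong group when it does not. The remaining miners are weak. The strong group has no internal delay, so each of its blocks is higher than its previous one. The main chain therefore grows at least at that group's mining rate $g$, which is $0.602$ or $0.398$.

Let $\Lambda>60$, and divide time into windows of length 60. Let $n_j$ count the blocks of miner $j$ in a window. A chain contains at most $B$ weak blocks from that window, where $B=n_4$ with relaying and
$$B=n_1+\max(n_2,n_3)+\min(n_2,n_3)\mathbf 1_{\{n_1>0\}}$$
without it. Indeed, without relaying, a chain can pass between miners 2 and 3 within a window only through a block of miner 1.

With relaying, $\mathbb EB=23.88<60g$. Without it, $\mathbb E|n_2-n_3|\le\sqrt{36}=6$, and so
$$\mathbb EB\le0.12+21+0.12\cdot18=23.28<23.88=60g .$$
In both cases the main chain contains infinitely many strong blocks.

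Take a weak main-chain block between consecutive strong main-chain blocks, mined at times $t<t'$. Both times are at least $\Lambda$ from its own. The number of weak main-chain blocks in $(t,t')$ is at least the number of strong blocks mined there. Hence its window lies in an interval of windows with two properties:

- The interval extends at least $\Lambda/60-1$ windows in each direction.
- The sum of $B$ over the interval is at least the number of strong blocks in its interior windows.

Extend the independent windows to a two-sided sequence, and let $\mathcal E_\Lambda$ be the event that window 0 lies in such an interval. Since $\mathbb EB<60g$, the strong law gives $\Pr[\mathcal E_\Lambda]\to0$. By the ergodic theorem, weak blocks enter the main chain at rate at most $\mathbb E[B;\mathcal E_\Lambda]/60\to0$.

The main chain grows at rate at least $g$, so the rate of stale strong blocks also tends to zero. Each strong miner's share thus tends to $\alpha_j/g$, and each weak miner's share tends to zero. Finally, $0.002/0.602=1/301$. ∎

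### F. Inbound and Outbound Delays (Theorem 6)

Write $\alpha=\alpha_i$, $\beta=1-\alpha$, and $\theta=\alpha-\beta$. By Theorem 1, we may add $d/2$ in each direction between $i$ and every other miner.

Let $R(\alpha,d)$ be the share of a miner with hashrate $\alpha$ in a two-miner FS network with round-trip delay $d$. Two-miner rewards were studied in [6]. We derive the form that we need from Theorem 1.

**Lemma 1.** *For $\alpha<1/2$, $R(\alpha,d)$ decreases in $d$. There is an absolute $c_0>0$ such that $R(\alpha,d)\le\alpha(1-c_0|\theta|d)$ for $d\le1$.*

*Proof.* By Theorem 1, take $T_{12}=0$ and $T_{21}=d$. The difference $P=X_1-X_2$ evolves by adding $\xi=E_1-E_2$ and truncating to $[0,d]$. The density of $\xi$ is $\alpha\beta e^{-\alpha x}$ for $x\ge0$ and $\alpha\beta e^{\beta x}$ for $x<0$.

Put $\kappa=\alpha\beta\theta/(\alpha^2-\beta^2e^{-\theta d})$. The stationary law of $P$ has density $\kappa e^{-\theta x}$ on $(0,d)$, an atom $\kappa/\beta$ at $0$, and an atom $\kappa e^{-\theta d}/\alpha$ at $d$. Indeed, under this law the density of $P+\xi$ at $x\in[0,d]$ is
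$$\alpha\beta\kappa\Bigl[\frac{e^{-\alpha x}}\beta+\frac{e^{-\theta x}-e^{-\alpha x}}\beta+\frac{e^{-\theta x}-e^{\beta x-\alpha d}}\alpha+\frac{e^{\beta x-\alpha d}}\alpha\Bigr]=\kappa e^{-\theta x},$$
and its two exponential tails give back the atoms.

The difference $Y_1-Y_2$ has the law of $P'-d$, for an independent copy $P'$ of $P$. Hence $R=\Pr[P+\xi<d-P']$. For $x\in[0,d]$,
$$\Pr[P+\xi<x]=\frac{\kappa(\alpha-\beta e^{-\theta x})}{\beta\theta},\qquad\text{and}\qquad\mathbb Ee^{\theta P'}=\kappa\Bigl(d+\frac1{\alpha\beta}\Bigr).$$
With $u=\theta d+2\log(\alpha/\beta)$ and $\omega=\alpha/\beta-\beta/\alpha-2\log(\alpha/\beta)$, these give
$$R=\frac12+\frac{\sinh u-u-\omega}{2(\cosh u-1)},$$
$$\frac{\partial R}{\partial d}=\frac\theta2\left[\frac{u\sinh u-2(\cosh u-1)}{(\cosh u-1)^2}+\frac{\omega\sinh u}{(\cosh u-1)^2}\right].$$
The first term in brackets is positive and tends to $1/3$ as $u\to0$. The second is positive because $u,\omega<0$. Thus $R$ decreases.

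Now let $d\le1$. For $\alpha\ge1/4$, $u$ is bounded, so the first term is bounded away from zero. For $\alpha\le1/4$, $\alpha|\omega|$ is bounded away from zero and
$$|\sinh u|/(\cosh u-1)^2\ge e^{-|u|}\ge\alpha^2/e .$$
In both cases the bracket is at least a constant times $\alpha$. Integrate from $R(\alpha,0)=\alpha$. ∎

**Lemma 2.** *Assume FS and Cond. B. If $\alpha'=\alpha e^{2\varepsilon}<1$, then $r_i(d)\le R(\alpha',d)$ for all $d\ge0$.*

*Proof.* In (2), put $W_h=\min_{k\ne i}E_{h,k}$ and $\xi_h=E_{h,i}-W_h$. The distribution function $F_\alpha$ of $\xi_h$ is $\alpha e^{\beta x}$ for $x\le0$ and $1-\beta e^{-\alpha x}$ for $x\ge0$. By convexity, $F_\alpha(x)\le\alpha e^{\beta x}$ everywhere.

For $x\le0$, it follows that $F_\alpha(x+2\varepsilon)\le\alpha'e^{\beta x}\le F_{\alpha'}(x)$. For $x\ge0$,
$$1-F_\alpha(x+2\varepsilon)=(1-F_\alpha(2\varepsilon))e^{-\alpha x}\ge(1-\alpha')e^{-\alpha'x}.$$
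We can therefore couple independent variables $\xi'_h$ of law $F_{\alpha'}$ so that $\xi'_h\le\xi_h-2\varepsilon$.

For $S\subseteq\{1,\dots,n\}$, let $\Gamma(S)$ be the least cost in (2), including the added delays, among paths that visit $i$ exactly on $S$. Let $\operatorname{cut}(S)$ count the pairs $\{h,h+1\}$, $1\le h\le n$, with exactly one element in $S\cup\{n+1\}$. Define
$$\Gamma'(S)=\sum_{h\in S}\xi'_h+\tfrac d2\operatorname{cut}(S).$$
Up to an additive constant, this is the cost (2) in the two-miner network with hashrate $\alpha'$. It is submodular, being a cut function plus a linear function.

Replacing $i$ at height $h$ by the miner attaining $W_h$ lowers the clock cost by $\xi_h$ and raises the original delay cost by at most $2\varepsilon$. Hence $\Gamma-\Gamma'$ is nondecreasing in $S$. If $S$ and $S'$ minimize $\Gamma$ and $\Gamma'$, then
$$\Gamma(S)-\Gamma(S\cap S')\ge\Gamma'(S)-\Gamma'(S\cap S')\ge\Gamma'(S\cup S')-\Gamma'(S')\ge0 .$$
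Uniqueness of $S$ gives $S\subseteq S'$. Divide the cardinalities by $n$ and let $n\to\infty$. ∎

*The marginal gain.* Let $I,J,K$ be independent miners other than $i$, chosen in proportion to hashrate. In terms of the original delays, put
$$c=\mathbb ET_{JK},\qquad\lambda=\mathbb E[T_{Ji}+T_{iK}],$$
$$\sigma(d)=\mathbb E\min\{T_{JI}+T_{IK},\;T_{Ji}+T_{iK}+d\}-c .$$
Then $c\le\varepsilon$, and Cond. B gives $\sigma(d)\ge0$. With the added delay, $L_i^{\rm FS}=2\beta^2c+\beta\theta(\lambda+d)$. By Theorem 2, $\mu:=2r_i(0)-1$ satisfies
$$\mu=\theta+c/2+O(\varepsilon|\theta|+\varepsilon^2). \tag{9}$$

We next differentiate $Q_i$ in $d$ at $\alpha=1/2$. For fixed $j,k$, let $D=z^{jk}_I-z^{jk}_i$. Then
$$v_{jk}=\tfrac12\mathbb ED^2-\tfrac14(\mathbb ED)^2,\qquad q_i(z^{jk})=\tfrac18(\mathbb ED)^2-\tfrac14\mathbb ED_+^2 .$$
Shifting $D$ at unit rate changes these at rates $\mathbb ED/2$ and $-\mathbb E|D|/4$. As $d$ grows, $D$ shifts at rate $1$ if $j=k=i$, at rate $-1$ if $j,k\ne i$, and not at all otherwise.

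- The pair $(i,i)$ enters $Q_i$ as $(v_{ii}+q_i(z^{ii}))/4$. Here $D\ge0$ has mean $\lambda+d$, so the contribution is $(\lambda+d)/16$.
- The pairs with $j,k\ne i$ enter as $\mathbb E[q_i(z^{JK})-v_{JK}]/4$. Averaged over $I,J,K$, we have $\mathbb ED=2c-\lambda-d$ and $\mathbb E|D|=\lambda+d-2\sigma(d)$. The contribution is $\mathbb E|D|/16+\mathbb ED/8$.

The total is $c/4-\sigma(d)/8$. For a fixed law of $I$ and $d\le\varepsilon$, the derivative $\partial_dQ_i$ is a polynomial in $\alpha$ of bounded degree with coefficients $O(\varepsilon)$. For general $\alpha$, it therefore differs from this total by $O(\varepsilon|\theta|)$.

Now apply the Lipschitz bound of Theorem 3, with delay bound $2\varepsilon$, and substitute (9). Since $|\theta|\le|\mu|+O(\varepsilon)$, we obtain, for $0<d\le\varepsilon$,
$$\frac{r_i(d)-r_i(0)}{\alpha d}=\beta\mu-\frac1{8d}\int_0^d\sigma(x)\,dx+O(\varepsilon|\mu|+\varepsilon^2). \tag{10}$$

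*Part (a).* If $\mu\le0$ and $\varepsilon$ is small, (9) gives $\beta\ge1/3$. Thus (10) is negative whenever $\mu\le-C_1\varepsilon^2$, for a large constant $C_1$. This proves the reward criterion.

Under the hashrate criterion, $\theta=-\varepsilon/2-y$ with $y\ge2C\varepsilon^2$. Then (9) gives $\mu\le-y+O(\varepsilon y+\varepsilon^2)$, which is at most $-C_1\varepsilon^2$ for large $C$.

*Part (b).* Divide the remaining hashrate equally among $n\ge1/\varepsilon$ miners. Put delay $\varepsilon$ between any two of them, and $\varepsilon/2$ in each direction between $i$ and each of them. Cond. B holds, $c=\varepsilon(1-1/n)$, and $\sigma(x)\le\lambda+x-c\le\varepsilon^2+x$.

By (9), $\mu\ge2C\varepsilon^2-O(\varepsilon^2)$. For large $C$, the right side of (10) is positive at $d=\varepsilon^2$.

*Part (c).* Part (a) covers $d\le\varepsilon$.

For $\varepsilon\le d\le1$, compare the network with the one obtained by setting the original delays to zero and keeping the added delays. In the latter, the other miners act as one, so $i$ has share $R(\alpha,d)$. The two matrices differ by at most $\varepsilon$ and have entries at most $2d$. On such matrices, $Q_i$ and the remainder in Theorem 3 are $O(d)$-Lipschitz.

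By linearity, the two values of $L_i^{\rm FS}$ differ by its value on the original network, which is $r_i(0)/\alpha-1+O(\varepsilon^2)$. Hence Lemma 1 gives
$$\frac{r_i(d)-r_i(0)}\alpha=\frac{R(\alpha,d)}\alpha-1+O(\varepsilon d)\le-d\bigl(c_0|\theta|-O(\varepsilon)\bigr).$$
This is negative for large $C$, because $|\theta|\ge2C\varepsilon$.

For $d\ge1$, note that $\alpha'=\alpha e^{2\varepsilon}<1/2$ when $C$ is large. Lemmas 1 and 2 give
$$r_i(d)\le R(\alpha',1)\le\alpha\bigl(1-c_0|\theta|+O(\varepsilon)\bigr).$$
By Theorem 2, $r_i(0)\ge\alpha(1-O(\varepsilon))$. Thus $r_i(d)<r_i(0)$ for large $C$. ∎
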